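# A Diverging Plant Is a Known Plaintext: Deception Exponents of Time-Varying Sensor Coding for Plants with One Unstable Mode

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies a secret sensor coding matrix $\Sigma$ that is redrawn at every time step, against an attacker who reads each packet before altering it. The plant is linear and Gaussian, with one eigenvalue $|\lambda|>1$ and all others stable. The matrices are independent samples from any distribution on a compact set of invertible matrices. Once an attack makes the plant diverge along its unstable output direction $c$, every packet reveals $\Sigma c$.

Suppose that the attacker also reads the state estimate, and that the horizon is long enough to reach an error $D$ but subpolynomial in $D$. For almost every $c$, we prove that the minimax probability of reaching this error before an alarm is $D^{-J/\log|\lambda|+o(1)}$. Here $J$ is the information that a normal packet carries about $\Sigma$, given $\Sigma c$ and the predicted output. Finite sets of matrices, and random acute Givens rotations on disjoint pairs covering the support of $c$, fail against every detector and for every update period, even if the attacker reads only sensor and actuator packets. We also find the orthogonal code with the largest exponent.

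## I. Introduction

A cyber-physical system with unstable dynamics depends on the integrity of its sensor channel. An attacker who knows the model can inject data that make the estimation error diverge while the residues stay small [2], [3]. Stealthiness against arbitrary detectors is quantified in [4], and unstable linear plants remain vulnerable in this stronger sense [5].

Miao et al. [1] propose an inexpensive defense in which the sensors multiply their outputs by a secret invertible matrix $\Sigma$. They call $\Sigma$ feasible if it changes the direction of $c=Cv$, where $v$ is an unstable eigenvector, and they build such matrices from random Givens rotations. Since an eavesdropper can estimate $\Sigma$, they give a heuristic for replacing it before enough packets have been collected.

Related defenses use moving targets [6], switching multiplicative watermarks [7] and two-way coding [8]. On the attacker's side, Jeon and Eun [9] design a sensor attack that tolerates model uncertainty. Khojasteh et al. [10] bound the deception probability of an attacker who learns a fixed unknown plant, and Rangi et al. [11] obtain tight deception times for a class of such attacks.

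We examine the limit in which past packets teach the attacker nothing about the current matrix. *If an independent secret matrix is used for every packet, is the system secure, and which property of the random matrix decides this?* The difficulty is that the attack creates its own known plaintext. A diverging output is nearly a multiple of $c$, so one packet discloses $\Sigma c$ with increasing precision. What remains secret is the part of $\Sigma$ that the feasibility condition ignores.

The closest ideas come from authentication theory. Simmons [12] and Maurer [13] bound a forger's success probability from below through the conditional mutual information between key and message, and Theorem 1 adapts their argument. Tu and Lai [14] find authentication exponents for keyless noisy channels. Here the attacker influences the messages through a feedback loop, and we show that the information bound is exact for every coding distribution and almost every $c$. We know of no earlier exact exponent for sensor coding against all causal attacks and all detectors.

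For the model of Section II, this work makes three contributions.

1. We determine the minimax deception exponent for almost every $c$, against an attacker who reads the packets and the state estimate. The attack that attains it works for every $c$.
2. We break finite sets of coding matrices, and the disjoint-pair form of the Givens construction in [1], by reading only sensor and actuator packets. The error diverges almost surely, while the receiver's infinite record is arbitrarily close to normal in total variation.
3. We identify the orthogonal code with the largest exponent. This includes block-diagonal codes in which every block sees the unstable mode, a form of the distributed coding that [1] leaves open.

Section II gives the model and Section III derives the exponent. Section IV treats the broken codes and Section V the optimal ones. Examples and conclusions follow in Sections VI and VII.

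## II. Coded System and Attack Model

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $O(k)$ denotes a quantity bounded by a multiple of $k+1$.

### A. Linear system with coded outputs

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+\omega_k\in\mathbb R^p, \tag{1}$$
with independent white Gaussian noises. Its steady-state Kalman filter has gain $K$ and residue covariance $S\succ0$. Put $L=AK$.

The sensors send $Y_k=\Sigma_ky_k$. The coding matrices, or *keys*, $\Sigma_k$ are i.i.d. with law $\mu$ on a compact set $\mathcal K$ of invertible matrices. They are independent of the noises and known to the receiver. The receiver obtains $Y'_k=Y_k+y^a_k$. From its one-step prediction $\hat x_k$ it computes
$$b_k=C\hat x_k,\qquad z_k=\Sigma_k^{-1}Y'_k-b_k,\qquad u_k=F(\hat x_k+Kz_k),$$
and $\hat x_{k+1}=A\hat x_k+Bu_k+Lz_k$. Equivalently,
$$\hat x_{k+1}=(A+BF)(\hat x_k+Kz_k)=(A-LC)\hat x_k+Bu_k+L\Sigma_k^{-1}Y'_k. \tag{2}$$

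**Standing assumptions.** The matrices $A+BF$ and $A-LC$ are stable, and the loop is stationary at time $0$. The matrix $A$ has one simple eigenvalue $\lambda$ with $|\lambda|>1$, and its other eigenvalues lie in the open unit disc.

Thus $\lambda$ is real. Let $Av=\lambda v$, $f^TA=\lambda f^T$ and $f^Tv=1$. Stability of $A-LC$ implies $Cv\ne0$ and $f^TL\neq0$. We scale $v$ so that $c=Cv$ is a unit vector.

### B. Data injection by an attacker who reads the packets

The attacker knows the model and $\mu$. It chooses $Y'_k$ using $Y_0,\dots,Y_k$, the inputs $u_0,\dots,u_{k-1}$, the estimates $\hat x_0,\dots,\hat x_k$, and private randomness. The eavesdropper of [1] is not given the estimates, although they follow from the inputs for $k\ge1$ when $F$ has full column rank. Section IV does not use them.

For the analysis, let $\xi_k$ be a second copy of the predictor, fed with the true outputs and the applied inputs, with $\xi_0=\hat x_0$. Its error does not depend on the inputs. Hence its residues $\nu_k=y_k-C\xi_k$ are i.i.d. $N(0,S)$ under every attack. The change in estimation error caused by the attack is $d_k=\xi_k-\hat x_k$, and
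$$d_{k+1}=Ad_k+L(\nu_k-z_k),\qquad y_k=b_k+Cd_k+\nu_k .$$
With $\zeta_k=f^Td_k$, this gives
$$\zeta_{k+1}=\lambda\zeta_k+f^TL(\nu_k-z_k),\qquad y_k=\zeta_kc+\delta_k+\nu_k. \tag{3}$$
Here $\delta_k$ is a linear function of $(\hat x_k,\,d_k-\zeta_kv)$. We call this pair the *stable state*, because it obeys a stable linear system driven by $(\nu,z)$.

Two consequences will be used repeatedly. First, if $\nu_k,z_k=O(k)$, then
$$d_k=\zeta\lambda^kv+O(k),\qquad y_k-\nu_k=\zeta\lambda^kc+O(k), \tag{4}$$
where $\zeta=\zeta_0+\sum_{j\ge0}\lambda^{-j-1}f^TL(\nu_j-z_j)$. Second, if $Y'_k=Y_k-\kappa\lambda^k\Sigma_kc$ for a number $\kappa$, then
$$z_k=\nu_k+C(d_k-\kappa\lambda^kv),\qquad d_{k+1}-\kappa\lambda^{k+1}v=(A-LC)(d_k-\kappa\lambda^kv). \tag{5}$$
Identity (5) is the mechanism of the classical attack [2], [3].

**Definition 1.** Fix $\alpha\in(0,1)$. A *detector* decides at each step $k$ whether to alarm, using $\hat x_0$, $(\Sigma_j,Y'_j)_{j\le k}$ and its own randomness. Without attack, it may alarm before step $T$ with probability at most $\alpha$. An attack *deceives* it if $|d_t|\ge D$ for some $t\le T$ with no alarm before step $t$. The minimax deception probability is
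$$\beta(D,T)=\inf_{\text{detectors}}\ \sup_{\text{attacks}}\ \Pr(\text{deception}).$$

All limits of $\beta$ are taken in the regime
$$D\to\infty,\qquad 2\log D/\log|\lambda|\le T\le D^{o(1)}. \tag{6}$$

## III. Deception Probability When the Coding Matrix Changes at Every Step

### A. What remains secret about the coding matrix

Let $\mathcal P$ be the set of probability measures on $\mathcal K$, which is compact and metrizable in the weak topology. For $a\in\mathbb R^p$, let $\pi_a$ be the conditional law of $\Sigma\sim\mu$ given $\Sigma a$. It is a random element of $\mathcal P$, and $\pi_{ta}=\pi_a$ for $t\ne0$.

Write $q_\Sigma(\cdot|b)$ for the density of $N(\Sigma b,\Sigma S\Sigma^T)$, and $q_\pi=\int q_\Sigma\,\pi(d\Sigma)$. By compactness of $\mathcal K$,
$$|\log q_\pi(Y|b)|=O(1+|Y|^2+|b|^2)\quad\text{uniformly in }\pi\in\mathcal P. \tag{7}$$
Let $(\Sigma,Y,b)$ have the law of $(\Sigma_k,Y_k,b_k)$ without attack. That is, $Y=\Sigma(b+z)$, where $\Sigma$, $b$ and $z\sim N(0,S)$ are independent. Define
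$$J=I(\Sigma;Y\mid\Sigma c,\,b)=\mathbb E\log\frac{q_\Sigma(Y|b)}{q_{\pi_c}(Y|b)}<\infty. \tag{8}$$

**Lemma 1.** *If $\Sigma$ is almost surely a function of $\Sigma c$, then $J=0$. The converse holds when $b$ has nonsingular covariance.*

*Proof.* In the first case $\pi_c$ is the point mass at $\Sigma$. Conversely, let $J=0$, and let $\Sigma,\Sigma'$ be conditionally independent samples from $\pi_c$. Then $q_\Sigma(\cdot|b)=q_{\pi_c}(\cdot|b)=q_{\Sigma'}(\cdot|b)$ almost surely, so $\Sigma b=\Sigma'b$. Since $b$ has a density and is independent of the two keys, $\Sigma=\Sigma'$. ∎

**Lemma 2.** *For every $\eta>0$ there is a continuous map $\rho:\mathbb R^p\to\mathcal P$ with $\Pr(\rho(\Sigma c)\ne\pi_c)\le\eta$.*

*Proof.* The measure $\pi_c$ is a Borel function of $\Sigma c$. By Lusin's theorem, this function is continuous on a compact set of probability at least $1-\eta$. Dugundji's theorem [16] states that a continuous map from a closed subset of a metric space into a convex subset of a locally convex space extends continuously with values in that subset. Take $\rho$ to be such an extension. ∎

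### B. When the attacker uses the diverging output as a plaintext

> **Algorithm 1: Forging coded packets**
>
> **Input:** $\lambda$, $S$, and a map $\rho$ from Lemma 2.
>
> **Iteration:** At step $k$, read $Y_k$ and $b_k$. Draw $\hat\Sigma_k\sim\rho(\lambda^{-k}Y_k)$ and, independently, $\bar z_k\sim N(0,S)$.
>
> **Return:** $Y'_k=\hat\Sigma_k(b_k+\bar z_k)$.

**Theorem 1.** *Under the assumptions of Section II, for every key law $\mu$ and every $c$,*
$$\beta(D,T)\ge D^{-J/\log|\lambda|-o(1)}$$
*in the regime (6).*

*Proof.* Fix $\epsilon>0$. By (7) and Lemma 2, we can choose $\rho$ with $\mathbb E\log(q_\Sigma/q_{\rho(\Sigma c)})<J+\epsilon$. By continuity and dominated convergence, there is $\eta>0$ such that
$$g(\Sigma,Y,b)=\max_{|x-\Sigma c|\le\eta}\log\frac{q_\Sigma(Y|b)}{q_{\rho(x)}(Y|b)}$$
satisfies $\mathbb Eg<J+\epsilon$. Choose $\eta'\in(0,\frac12)$ with $\eta'\|\Sigma\|<\eta$ on $\mathcal K$.

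Let $P$ be the law of $(\hat x_0,(\Sigma_k,\nu_k,Y'_k)_k)$ under Algorithm 1. Let $Q$ be the law obtained when $\hat\Sigma_k$ is replaced by the true key. Under $Q$, the $z_k$ are i.i.d. $N(0,S)$ and independent of $\hat x_0$, the keys and $\nu$. The receiver's record therefore has its attack-free law. On the first $n$ steps,
$$\frac{dP}{dQ}=e^{-\Lambda_n},\qquad \Lambda_n=\sum_{k<n}\log\frac{q_{\Sigma_k}(Y'_k|b_k)}{q_{\rho(\lambda^{-k}Y_k)}(Y'_k|b_k)}.$$

Equation (4) holds $Q$-almost surely. On the event $\mathcal H=\{|\zeta-1|\le\eta'\}$ it gives $|\lambda^{-k}Y_k-\Sigma_kc|\le\eta$ for all large $k$. The corresponding terms of $\Lambda_n$ are at most $g(\Sigma_k,Y'_k,b_k)$, which is a stationary ergodic sequence under $Q$. Hence, almost surely on $\mathcal H$, for all large $n$,
$$\Lambda_n\le n(J+\epsilon),\qquad |d_n|\ge|\lambda|^n|v|/2. \tag{9}$$

Take any detector, and let $\mathcal A$ be the event of no alarm before $T$. Write $\zeta=\zeta'-\zeta''$, separating the terms in $\nu$ from those in $z$. Choose $m$ with $Q(|\zeta''|>m)\le(1-\alpha)/2$. The variable $\zeta'$ is a nondegenerate Gaussian, independent of $\mathcal A$ and $\zeta''$. Therefore
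$$Q(\mathcal A\cap\mathcal H)\ge\frac{1-\alpha}{2}\min_{|t|\le m}Q(|\zeta'-t-1|\le\eta')=:\gamma>0,$$
and $\gamma$ does not depend on the detector or on $D$.

Let $n$ be the least integer with $|\lambda|^n|v|\ge2D$. Then $n\le T$ for large $D$. The event that (9) holds with no alarm before step $n$ is a deception, and it is determined by the first $n$ steps. Its $Q$-probability is at least $\gamma-o(1)$, uniformly over detectors. Its $P$-probability is thus at least $(\gamma-o(1))e^{-n(J+\epsilon)}$. Since $n=\log D/\log|\lambda|+O(1)$ and $\epsilon$ is arbitrary, the result follows. ∎

### C. A detector that matches the attack

The attacker observes $\Sigma a$ for a direction $a$ close to $c$, and this could reveal more than $\Sigma c$ does. The next condition excludes that possibility.

**Definition 2.** The vector $c$ is *regular* for $\mu$ if, for every continuous $\Phi:\mathcal P\to\mathbb R$, the function $\phi(a)=\mathbb E\Phi(\pi_a)$ satisfies
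$$\lim_{r\to0}r^{-p}\int_{|a-c|\le r}|\phi(a)-\phi(c)|\,da=0 .$$

**Lemma 3.** *For every $\mu$, almost every unit vector is regular.*

*Proof.* Let $\pi^{(j)}_a$ be the law of $\Sigma$ given the dyadic cube of side $2^{-j}$ that contains $\Sigma a$. The function $a\mapsto\mathbb E\Phi(\pi_a^{(j)})$ is Borel. By martingale convergence, $\pi^{(j)}_a\to\pi_a$ weakly almost surely. So $\phi$ is bounded and Borel.

Apply the Lebesgue differentiation theorem to a countable, uniformly dense family of functions $\Phi$. It follows that almost every vector of $\mathbb R^p$ is regular. Regularity is invariant under scaling, so almost every unit vector is regular. ∎

Let $\mathcal F_k$ be generated by $\hat x_0$, by $(\Sigma_j,\nu_j)_{j<k}$ and by all of the attacker's randomness. Then $b_k$, $\zeta_k$ and $\delta_k$ are $\mathcal F_k$-measurable.

**Lemma 4.** *Let $c$ be regular and $\epsilon>0$. There is a continuous function $\ell(\Sigma,Y,b)$, bounded in absolute value by some $M$ and Lipschitz in $(Y,b)$ uniformly in $\Sigma$, such that $\ell_k=\ell(\Sigma_k,Y'_k,b_k)$ has the following properties.*

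*(i) Without attack, $\mathbb E\ell_k\ge J-\epsilon$.*

*(ii) For every $r$ there is $R>0$ such that, under every attack,*
$$\mathbb E[e^{\ell_k}\mid\mathcal F_k]\le e^{2\epsilon}\quad\text{on }\{|\delta_k|\le r,\ |\zeta_k|\ge R\}.$$

*Proof.* Take a smooth, compactly supported function $\chi(Y,b)$ with values in $[0,1]$, and put
$$\ell(\Sigma,Y,b)=\chi(Y,b)\log\frac{q_\Sigma(Y|b)}{q_{\rho(\Sigma c)}(Y|b)}.$$
By (7), $|\ell|\le M$, where $M\geq1$ depends on $\chi$ but not on $\rho$. The gradient of $\log q_\pi$ in $(Y,b)$ is an average of gradients of $\log q_\Sigma$, so $\ell$ is Lipschitz as stated.

First choose $\chi$ equal to $1$ on so large a ball that $\mathbb E[\chi\log(q_\Sigma/q_{\pi_c})]\ge J-\epsilon/2$. Then choose $\rho$ from Lemma 2 with $\eta\le\min\{\epsilon/(4M),\epsilon e^{-M}\}$. This gives (i).

For (ii), define
$$\Phi(\pi)=\sup_{Y,b}\int e^{\ell(\Sigma',Y,b)}\,\pi(d\Sigma')\le e^M .$$
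The integral is jointly continuous in $(\pi,Y,b)$ and equals $1$ off the support of $\chi$. Hence $\Phi$ is continuous. By convexity,
$$e^{\ell(\Sigma',Y,b)}\le1-\chi+\chi\,q_{\Sigma'}/q_{\rho(\Sigma'c)}.$$
The measure $\pi_c$ is carried by the keys $\Sigma'$ with $\Sigma'c=\Sigma c$. So when $\rho(\Sigma c)=\pi_c$, the right side has $\pi_c$-integral $1$ for every $(Y,b)$. Consequently
$$\phi(c)=\mathbb E\Phi(\pi_c)\le1+\eta e^M\le1+\epsilon.$$

Condition on $\mathcal F_k$ and $\nu_k$. Then $y_k$ and $b_k$ are fixed, $\Sigma_k$ has law $\mu$, and $Y'_k$ is a function of $\Sigma_ky_k$. Conditioning further on $\Sigma_ky_k$ shows that
$$\mathbb E[e^{\ell_k}\mid\mathcal F_k,\nu_k]\le\phi(y_k)=\phi\Big(c+\frac{\delta_k+\nu_k}{\zeta_k}\Big). \tag{10}$$

We now average over $\nu_k$. Choose $r'$ with $e^M\Pr(|\nu_k|>r')\le\epsilon/2$. When $|\nu_k|\le r'$, the last argument in (10) lies within $(r+r')/|\zeta_k|$ of $c$, and its density is $O(|\zeta_k|^p)$. By regularity, this part contributes at most $\phi(c)+\epsilon/2$ once $|\zeta_k|$ exceeds some $R$. The total is at most $1+2\epsilon\le e^{2\epsilon}$. ∎

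> **Algorithm 2: Detecting forged packets**
>
> **Input:** $D$, $\epsilon\in(0,1)$, and the score $\ell$ of Lemma 4.
>
> **Initialization:** Set $n=\lfloor(1-\epsilon)\log D/\log|\lambda|\rfloor$. Alarm at step $0$ if $|\hat x_0|>n$.
>
> **Iteration:** Alarm at step $k$ if $|z_k|>n$. For $k\ge n-1$, also alarm if the last $n$ steps satisfy
> $$\textstyle\sum_j|z_j|^2>2n\operatorname{tr}S\quad\text{or}\quad\sum_j\ell_j<n(J-2\epsilon).$$

**Theorem 2.** *Under the assumptions of Section II, let $c$ be regular for $\mu$, as almost every $c$ is. Then, in the regime (6),*
$$\beta(D,T)=D^{-J/\log|\lambda|+o(1)}.$$

*Proof.* By Theorem 1, only the upper bound remains. We use Algorithm 2.

*False alarms.* Without attack, each test on $\hat x_0$, $z_k$ or $\sum|z_j|^2$ fails with probability exponentially small in $n$.

For the score test, condition on the keys. The sum is then an $O(\sqrt n)$-Lipschitz function of the Gaussian vector $(b_j,z_j)_j$. The covariance of this vector has norm $O(1)$, because $A+BF$ is stable. A $\kappa$-Lipschitz function of a standard Gaussian vector falls $s$ below its mean with probability at most $e^{-s^2/2\kappa^2}$ [17]. So the sum falls $\epsilon n/2$ below its conditional mean with exponentially small probability.

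That conditional mean is a sum of $n$ bounded i.i.d. functions of the keys, each with expectation at least $J-\epsilon$. Hoeffding's inequality controls a further deviation of $\epsilon n/2$. The total false alarm probability is therefore $O(Te^{-\gamma_0n})$ for some $\gamma_0>0$. By (6), it is below $\alpha$ for large $D$.

*The window before a deception.* Fix an attack. By Chernoff's bound, there is $\gamma_1$ such that, for large $n$, the following holds outside an event of probability $2Te^{-Jn}$: we have $|\nu_k|\le n$ for all $k<T$, and $\sum|\nu_j|^2\le\gamma_1n$ on every window of length $n$ before $T$. Assume these bounds, and suppose that a deception occurs at time $t$.

No alarm has occurred, so the stable state is $O(n)$ up to time $t$. Hence $|\zeta_t|\ge D/(2|v|)$. Running (3) backward gives $\zeta_k=\lambda^{k-t}\zeta_t+O(n)$ for $k\le t$. Thus
$$|\zeta_k|\ge D^{\epsilon}/(2|v|)-O(n)\qquad\text{for }\max\{0,t-n\}\le k\le t. \tag{11}$$
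The right side tends to infinity, whereas $\zeta_0=0$. So $t>n$, and the window $\mathcal W=\{t-n,\dots,t-1\}$ has passed both window tests.

On $\mathcal W$, split $\delta_k$ into the free response of the stable state from time $t-n$ and the forced response. The free response is at most $1$ after $O(\log n)$ steps. The forced response has energy at most $\gamma_2n$ for a constant $\gamma_2$, by the energy bounds on $\nu$ and $z$. The number of $k\in\mathcal W$ with $|\delta_k|>r$ is therefore at most
$$\gamma_2n/(r-1)^2+O(\log n)\le\epsilon n/M,$$
if $r$ is a sufficiently large constant.

*The probability of passing the score test.* Take $R$ from Lemma 4 for this $r$, and let $\iota_k$ be the indicator of $\{|\delta_k|\le r,\ |\zeta_k|\ge R\}$. For large $D$, the count above, (11) and the score test imply
$$\sum_{k\in\mathcal W}\iota_k\ell_k\ge n(J-3\epsilon). \tag{12}$$
Since $\iota_k$ is $\mathcal F_k$-measurable, Lemma 4 gives $\mathbb E\exp(\sum_{k\in\mathcal W}\iota_k\ell_k)\le e^{2\epsilon n}$ for each fixed $t$. By Markov's inequality, (12) has probability at most $e^{-n(J-5\epsilon)}$.

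Summing over $t$ yields $\beta(D,T)\le3Te^{-n(J-5\epsilon)}$. Let $D\to\infty$ and then $\epsilon\to0$. ∎

**Remark 1.** Inequality (10) holds even if the attacker is told the true output $y_k$ and all earlier keys. This extra knowledge does not change the exponent.

## IV. When the Attacker Defeats Every Detector

A zero exponent leaves open whether $\beta$ decays slowly. We now show that for two natural schemes it does not decay at all. In this section the key is redrawn independently every $N$ steps, for any fixed $N\ge1$. The attacker reads only $Y_0,\dots,Y_k$ and $u_0,\dots,u_{k-1}$.

**Definition 3.** A scheme is *broken* if for every $\epsilon>0$ there is an attack with two properties. First, $\liminf|\lambda|^{-k}|d_k|>0$ almost surely. Second, the law of the entire record $(\hat x_0,(\Sigma_k,Y'_k)_{k\ge0})$ is within total variation $\epsilon$ of its attack-free law.

For a broken scheme, $\beta(D,T)\to1-\alpha$ in the regime (6). A detector that tosses a coin at step $0$ does equally well.

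### A. Repeating an attack that sometimes succeeds

A *trial* is an injection rule together with a rule for aborting it. It starts when a new key is drawn and uses only packets seen since its start. It *succeeds* if it is never aborted. Within a trial we count time from zero, with an arbitrary initial state $s=(\hat x_0,d_0)$.

Let $\mathcal G_k$ be generated by the initial state, all the keys, and the residues $\nu_j$ and attacker's random choices before step $k$. Let $\tau_k$ be the total variation distance between $N(0,S)$ and the law of $z_k$ given $\mathcal G_k$. Fix an open ball $\mathcal B$ that contains the stationary state $(\hat x_0,0)$ with probability above $1/2$.

**Lemma 5.** *A scheme is broken if it admits a trial with the following properties.*

*(a) Each $z_k$ has a density given $\mathcal G_k$.*

*(b) For every $s$, almost surely on success, $\liminf|\lambda|^{-k}|d_k|>0$ and $\sum_k\tau_k<\infty$.*

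*(c) The success probability is at least some $\gamma>0$ for all $s\in\mathcal B$.*

*Proof.* Without injection, the state converges in distribution to the stationary one from any initial law, by (2) and by (5) with $\kappa=0$. After an abort, the attacker waits until the state lies in $\mathcal B$ with probability at least $1/2$, given its observations up to the abort. It then starts another trial. Each trial succeeds with conditional probability at least $\gamma/2$, so almost surely one succeeds. For the combined attack, the error grows as required and $\sum\tau_k<\infty$ almost surely.

The record is equivalent to $(\hat x_0,(\Sigma_k,z_k)_k)$. Apply a maximal coupling at each step. This gives i.i.d. $N(0,S)$ variables $z^*_k$, each independent of $\mathcal G_k$ and of the earlier $z_j^*$, that differ from $z_k$ with conditional probability $\tau_k$. By the conditional Borel–Cantelli lemma, $z_k=z_k^*$ for all large $k$.

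By (a), for every $m$ the record with residues $(z_0,\dots,z_{m-1},z^*_m,z^*_{m+1},\dots)$ is absolutely continuous with respect to the attack-free law. The true record almost surely equals one of these countably many records. Hence it also has a density $h$ with respect to that law.

Without attack, $\hat x_0$ is a function of the past of a two-sided sequence $(\Sigma_k,z_k)_{k\in\mathbb Z}$ whose blocks of length $N$ are i.i.d. Let $\vartheta$ be the shift by $N$ steps. Starting the combined attack at time $jN$ gives this sequence the density $h\circ\vartheta^j$. Now let the attacker choose $j$ uniformly from $\{0,\dots,m-1\}$. The density becomes $m^{-1}\sum_{j<m}h\circ\vartheta^j$, which tends to $1$ in $L^1$ by the mean ergodic theorem. ∎

### B. Finite sets of coding matrices

**Theorem 3.** *For the loop of Section II-A and any update period $N$, the scheme is broken if $\Sigma c$ takes finitely many values.*

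*Proof.* Let $\mathcal X$ be the set of values of $\Sigma c$ that have positive probability, and put $X_k=\Sigma_kc$. Let $\Delta>0$ be a lower bound on the distance between distinct points of $\mathcal X$.

The trial has parameters $\Gamma,R>0$. It takes the point $\hat X_k\in\mathcal X$ nearest to $Y_k/(R\lambda^k)$ and sends
$$Y'_k=Y_k-R\lambda^k\hat X_k.$$
It aborts as soon as
$$|Y'_k|+|u_k|>\Gamma(k+1). \tag{13}$$
Property (a) holds because $Y_k$ has a density and is shifted by one of finitely many vectors.

For (b), success and (2) give $\hat x_k,z_k=O(k)$, so (4) applies. Both $Y_k-\zeta\lambda^kX_k$ and $Y_k-R\lambda^k\hat X_k$ are then $O(k)$. Hence $\zeta X_k-R\hat X_k\to0$. Every point of $\mathcal X$ recurs, so $(\zeta/R)\mathcal X\subseteq\mathcal X$. Since $\mathcal X$ is finite and does not contain $0$, we get $\zeta=\pm R$.

By (4), for large $k$ every value of $\nu_k$ with $|\nu_k|\le k$ leads to $R\hat X_k=\zeta X_k$. So (5) eventually holds with $\kappa=\zeta$, and $d_k-\zeta\lambda^kv$ decays geometrically. Moreover,
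$$\tau_k\le\Pr(|\nu_k|>k)+O(|d_k-\zeta\lambda^kv|)$$
for large $k$, which is summable.

For (c), consider the ideal run in which $\hat X_k$ is replaced by $X_k$. By (5), its residues are $z_k=\nu_k+C(A-LC)^k(d_0-Rv)$. Let $\mathcal H$ be the event that $|z_k|\le k+1$ for all $k$ in this run.

By (2), we can choose $\Gamma$, independently of $R$, so that (13) never occurs on $\mathcal H$ for $s\in\mathcal B$. Then choose $R$ with $\Gamma(k+1)<R|\lambda|^k\Delta/2$ for all $k$. On $\mathcal H$, the nearest point to $Y_k/(R\lambda^k)$ is $X_k$. By induction, the actual run coincides with the ideal one and succeeds.

Finally, the ideal residues are independent Gaussians with covariance $S$, and their means are bounded uniformly in $k$ and $s\in\mathcal B$. Thus $\Pr(\mathcal H)=\prod_k\Pr(|z_k|\le k+1)$ is bounded away from zero. ∎

### C. Givens rotations on disjoint pairs

Suppose that $c$ has an even number of nonzero entries. A *pairing code* splits these coordinates into pairs by any random rule. It then rotates each pair by an independent angle, uniform on $(0,\pi/2]$. Every such key is feasible in the sense of [1].

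This is the pairing step of [1, Algorithm 1], continued until all these coordinates are used. That algorithm treats its last coordinates by a separate rule, which can produce overlapping rotations. Theorem 4 does not cover that variant.

**Lemma 6.** *For a pairing code, there is a measurable map $\hat\Sigma(Y)$ into the orthogonal matrices, invariant under nonzero scaling of $Y$, with the following property. For $0<t<1$, outside a set of keys of probability $O(\sqrt t)$,*
$$\|\hat\Sigma(Y)-\Sigma\|=O(t)\quad\text{whenever }|Y-\Sigma c|\le t. \tag{14}$$
*The implied constants depend only on $c$.*

*Proof.* Let $\hat\Sigma(Y)$ minimize $|\Sigma'c-\operatorname{sign}(c^TY)Y/|Y||$ over the closure of the key set, and put $\hat\Sigma(Y)=I$ if $c^TY=0$. With $X=\Sigma c$,
$$c^TX=\sum_{\text{pairs }\{i,j\}}(c_i^2+c_j^2)\cos\theta_{ij}.$$
This exceeds $t$ except with probability $O(t)$. In that case $|Y-X|\le t$ implies $c^TY>0$ and $|Y/|Y|-X|\le2t$. Hence $|\hat\Sigma c-X|\le4t$.

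Suppose that $\hat\Sigma$ uses a pair $\{i,j\}$ that $\Sigma$ does not use. Then
$$|X_i^2+X_j^2-c_i^2-c_j^2|\le8t.$$
Fix the true pairing and all angles except the angle $\theta$ acting on coordinate $i$. Then $X_j$ is fixed, and $X_i^2=r^2\cos^2(\theta+\theta_0)$ with $r\ge|c_i|>0$. The displayed inequality therefore has probability $O(\sqrt t)$. There are finitely many pairs $\{i,j\}$.

Outside these events the two pairings agree. On each pair, the difference of the two plane rotations has norm at most $4t/(c_i^2+c_j^2)^{1/2}$. ∎

**Theorem 4.** *For the loop of Section II-A and any update period $N$, every pairing code is broken.*

*Proof.* As in the attacks discussed in [10], [15], the trial simulates a fictitious system driven by the observed inputs:
$$\bar x_0=0,\qquad\bar x_{k+1}=A\bar x_k+Bu_k+L\bar z_k,\qquad\bar y_k=C\bar x_k+\bar z_k,$$
with private i.i.d. $\bar z_k\sim N(0,S)$. It sends $Y'_k=\hat\Sigma(Y_k)\bar y_k$. It aborts if (13) occurs or if $|Y_k|<|\lambda|^k-\Gamma(k+1)$.

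Put $U_k=\Sigma_k^{-1}\hat\Sigma(Y_k)$. Given $\mathcal G_k$ and $\nu_k$,
$$z_k\sim N(U_kC\bar x_k-C\hat x_k,\ U_kSU_k^T), \tag{15}$$
which proves (a). Also, by (2),
$$\hat x_{k+1}-\bar x_{k+1}=(A-LC)(\hat x_k-\bar x_k)+L(U_k-I)\bar y_k. \tag{16}$$

For (b), success implies that $\hat x_k$, $z_k$, $\bar y_k$ and $\bar x_k$ are $O(k)$. So (4) holds, and the second abort rule forces $|\zeta|\ge1$. Call step $k\ge1$ *clear* if its key satisfies (14) with $t=|\lambda|^{-k/2}$. By Lemma 6 and Borel–Cantelli, all large steps are clear.

For any value of $\nu_k$ with $|\nu_k|\le k$, equation (4) gives $Y_k/(\zeta\lambda^k)=\Sigma_kc+O(k|\lambda|^{-k})$. For large $k$ this yields $\|U_k-I\|=O(|\lambda|^{-k/2})$. By (16), the mean and covariance in (15) then approach $0$ and $S$ geometrically. So $\tau_k$ is at most a geometric term plus $\Pr(|\nu_k|>k)$, and (b) follows.

For (c), ignore the abort rules and let $P$ be the resulting law. Let $Q$ be the law under which $\bar z_k$ is instead chosen so that the $z_k$ are i.i.d. $N(0,S)$, independent of $\nu$ and the keys. Let $\mathcal H$ be the event that $|\zeta|\ge1$, that $|z_k|,|\nu_k|\le\Gamma_1(k+1)$ for all $k$, and that all steps $k\ge\Gamma_1$ are clear.

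Under $Q$, $\zeta$ is Gaussian with a fixed positive variance. So $Q(|\zeta|\ge1)$ is bounded away from zero whatever its mean. For large $\Gamma_1$ we therefore have $Q(\mathcal H)\ge\gamma'>0$ for all $s$.

On $\mathcal H$, the estimates used for (b) hold with deterministic constants, uniformly in $s\in\mathcal B$. In particular, no abort rule is triggered if $\Gamma$ is large. The log-ratio between the density (15) and the $N(0,S)$ density, evaluated at $z_k$, is bounded in absolute value by a fixed summable sequence.

Thus, on $\mathcal H$, the likelihood ratio $dP/dQ$ of the first $n$ steps is at least some $\gamma''>0$ independent of $n$. The trial survives $n$ steps with probability at least $\gamma'\gamma''$. Letting $n\to\infty$ proves (c). ∎

**Remark 2.** The detection theorems of [1] concern injection sequences designed for the uncoded system. The attacks above depend on the current packet and lie outside their scope. They show that frequent updating does not extend that protection to an attacker who reads the channel.

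## V. Design of an Optimal Orthogonal Coding Scheme

Divide the sensors into groups of sizes $p_1,\dots,p_m$ that code their outputs separately. Let $G=\mathrm O(p_1)\times\dots\times\mathrm O(p_m)$ be the corresponding group of block-diagonal orthogonal matrices. The case $m=1$ imposes no structure. Let $G_c=\{H\in G:Hc=c\}$, with Haar probability measure $dH$, and define
$$J_G=\mathbb E_b\ \mathrm{KL}\Big(N(b,S)\ \Big\|\ \int_{G_c}N(Hb,HSH^T)\,dH\Big). \tag{17}$$

**Theorem 5.** *Under the assumptions of Section II, suppose that no block of $c$ is zero. In the regime (6), every key law on $G$ satisfies $\beta\ge D^{-J_G/\log|\lambda|-o(1)}$, and the Haar law on $G$ attains this exponent. Moreover, $J_G=0$ if and only if $N(b,S)$ is almost surely invariant under $G_c$.*

*Proof.* Let $\pi^*(x)$ be the uniform law on the coset $\{\Sigma'\in G:\Sigma'c=x\}$. For any key law on $G$,
$$\mathbb E\,\mathrm{KL}(q_\Sigma\|q_{\pi^*(\Sigma c)})=J+\mathbb E\,\mathrm{KL}(q_{\pi_c}\|q_{\pi^*(\Sigma c)}).$$
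Applying $\Sigma^{-1}$ to both distributions on the left shows that the left side equals $J_G$. Hence $J\le J_G$, and Theorem 1 gives the lower bound. For the Haar law, $\pi_c=\pi^*(\Sigma c)$ and so $J=J_G$.

We next check regularity for the Haar law. For $a$ near $c$, choose $U_a\in G$ such that each block of $U_ac$ is a positive multiple of the same block of $a$, with $U_a\to I$ as $a\to c$. Then $\Sigma a$ and $\Sigma U_ac$ determine each other, and $\Sigma U_a$ is again Haar distributed. So $\pi_a$ has the law of $\pi_c$ translated on the right by $U_a^{-1}$. Every $\phi$ in Definition 2 is therefore continuous at $c$, and Theorem 2 applies.

Finally, (17) vanishes exactly when $N(b,S)$ almost surely equals its average over $G_c$, that is, when it is invariant. ∎

**Remark 3.** For groups of two sensors, the Haar law is a Givens rotation with an angle uniform on the whole circle, combined with a reflection with probability $1/2$. The optimal code thus needs one angle and one additional secret bit per pair.

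## VI. Illustrative Examples

### A. Coding schemes with zero exponent

Suppose that each sensor scales its own output and that $c$ has no zero entry. The key is diagonal and is determined by $\Sigma c$. By Lemma 1 and Theorem 1, $\beta=D^{-o(1)}$. The same holds for two sensors and any compactly supported law on rotations or scaled rotations.

### B. Adding a secret reflection

Let $A=\operatorname{diag}(\lambda,a)$ with $|a|<1$, let $B=C=I$, and let $F$ and the noise covariances be diagonal. Then $c=(1,0)^T$. For $G=\mathrm O(2)$ we have $G_c=\{I,W\}$ with $W=\operatorname{diag}(1,-1)$.

Put $a_F=a+F_{22}$. By (2), the normalized prediction $g=b^{(2)}/\sqrt{S_{22}}$ of the second output is a centered Gaussian with variance
$$\sigma^2=a_F^2K_{22}^2/(1-a_F^2).$$
With an independent $Z\sim N(0,1)$, formula (17) becomes
$$J_G=\log2-\mathbb E\log\big(1+e^{-2g(g+Z)}\big).$$
This is positive exactly when $\sigma>0$, and it tends to $\log2$ as $\sigma\to\infty$. The unstable output is thus protected by the predictability of the stable one. If the stable mode is under deadbeat control, so that $a_F=0$, no orthogonal code has a positive exponent.

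### C. Why regularity is needed

For the same plant with $\sigma>0$, let the key be uniform on $\{I,W\}$. Then $J$ has the same positive value as above. However, $\Sigma c=c$, so the scheme is broken by Theorem 3. Here $c$ is not regular, because any vector with a nonzero second entry distinguishes the two keys.

Hence Theorem 2 cannot hold for every $c$. For this plant, rotations alone and the reflection alone both give exponent zero, while their combination is optimal among orthogonal codes.

## VII. Conclusion

For a linear Gaussian loop with one unstable mode, we have determined the protection given by a new secret coding matrix at every step, against an attacker who reads the packets and the estimate. For almost every unstable output direction, the deception exponent is $I(\Sigma;Y\mid\Sigma c,b)/\log|\lambda|$. A code must therefore keep some secret from an attacker who already knows its action on $c$. Finite key sets and pairing codes fail for every update period, and Haar-distributed keys are optimal among orthogonal codes.

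The results do not cover several unstable modes, private watermarks in the control input, or eigenvalues on the unit circle, as in the numerical example of [1]. The exponents in those settings remain to be found.
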